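# Regret Bounds as Bargaining Power in Repeated Posted-Price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller posts a price to the same buyer in each of $T$ rounds, and the buyer learns his mean valuation $\nu$ only by purchasing. Both are strategic, but each must respect a regret bound against every adaptive opponent: $B$ for the buyer (in expectation) and $S$ for the seller. We determine the division of the surplus to first order in $T$. We assume that the price grid becomes fine, that the bounds are sublinear but of larger order than the cost of learning, and that $B/S\to\lambda\in(0,\infty)$. If the seller's bound holds with high probability, the buyer's share is $\lambda/(1+\lambda)$. This is the asymmetric Nash bargaining solution, with the regret bounds as weights. The seller secures the rest without knowing $\nu$ or $B$, whereas no buyer attains his share for two different values of $\lambda$. If the seller's bound holds only in expectation, the share that the buyer can guarantee falls to exactly $(\sqrt{1+2\lambda}-1)/(\sqrt{1+2\lambda}+1)$. For finite principal–agent games with known payoffs and high-probability bounds, we characterize, up to ties, the outcomes that a low-regret agent can enforce against every low-regret principal.

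**Keywords:** Online learning · Posted-price auctions · Regret bounds · Bargaining

## 1 Introduction

Many auctions on ad exchanges attract one bidder, so that the reserve price acts as a take-it-or-leave-it offer. The same publisher and advertiser meet many times, and both leave their decisions to learning algorithms. The publisher does not know what the advertiser will pay, and the advertiser finds out what an impression is worth only by buying it.

Rhuggenaath et al. [23] studied this market from the buyer's side. They proposed a buyer who sometimes rejects profitable offers in order to push prices down, and proved that his regret stays sublinear. The resulting gain in utility was shown by simulation. They also pointed out that no optimal algorithm was known for a seller who faces such a buyer. This leaves a basic question open. If both parties must keep their regret low and are otherwise free to manipulate each other, at what price do they trade?

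We show that the price is determined by the two regret bounds. Suppose the buyer insists on a price $q$ while the seller asks for slightly more. Each rejection adds $q$ to the seller's regret and about $\nu-q$ to the buyer's. The seller can therefore persist for $S/q$ rounds and the buyer for $B/(\nu-q)$ rounds. These numbers are equal at
$$q=\nu\,\frac{S}{S+B},$$
which maximizes the Nash product $(\nu-q)^Bq^S$. The standoff takes a vanishing fraction of the rounds, yet it fixes the price in almost all of them.

This calculation is not a proof. The seller does not know where the balance lies. The buyer can change his demand over time, and can try to make the seller spend her allowance on prices that he rejects at no cost. Both parties can also randomize, and this can change the answer.

The paper makes four contributions. The first three hold for a fine price grid with $K$ prices, when $\sqrt{KT\log T}\ll S\ll T$ and $B/S\to\lambda\in(0,\infty)$.

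First, if the seller's bound holds with high probability, the displayed price is the value of the game between the two classes of algorithms (Theorem 3). The buyer can approach it without knowing his valuation distribution or the seller's algorithm. The seller attains it without knowing $\nu$ or $B$, which answers the seller's problem for this class of buyers.

Second, if the seller's bound holds only in expectation, we compute the buyer's value exactly, and it is strictly smaller (Theorem 4). With equal bounds his share is $2-\sqrt3\approx0.27$ instead of $1/2$.

Third, the buyer cannot adapt to an unknown $S$ (Proposition 5), although the seller can adapt to an unknown $B$.

Fourth, the principle extends to every finite principal–agent game with known payoffs, when both bounds hold with high probability (Theorem 7). Up to ties, the agent can enforce exactly those best-response outcomes that give the principal at least $\max_i\min_j\{u(i,j)+r(i,j)/\lambda\}$. Here $u$ is her payoff and $r$ is his one-round regret.

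Section 2 reviews earlier work and Sect. 3 defines the model. Section 4 contains the algorithms and their analysis, Sect. 5 gives examples, and Sect. 6 concludes.

## 2 Related Literature

Our results connect three areas: pricing against strategic buyers, play against learners, and bargaining.

Kleinberg and Leighton [19] studied posted prices for non-strategic buyers. Later work restrains a strategic buyer through discounting [2,13,22]. In [23], and here, he is restrained by his own regret guarantee. Our buyer follows the pattern of [23] in adding deliberate rejections to an upper confidence bound rule. No lower bound on the resulting utility is proved in [23].

An unconstrained player can exploit a no-regret opponent [8,12]. Lin and Chen [21] and Zhang et al. [24] quantify how the opponent's regret bound affects the approach to the Stackelberg value; see also [14] for approximate best responses. In the other direction, Birmpas et al. [7] show that an unconstrained follower can induce exactly the outcomes that give a learning leader at least her maximin payoff. Theorem 7 covers the range between these two extremes, and its punishment strategy refines theirs.

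Brown et al. [9] constrain both players. They describe the outcomes that some pair of algorithms can reach, in terms of the type of regret. We ask what one player can force against all opponents, in terms of the size of the regret. We use their device of following a plan and reverting to a no-regret algorithm when the plan fails. Games between learning algorithms are also studied in [20], and Zrnic et al. [25] show that update speeds can decide who leads.

The asymmetric Nash solution [17] has been derived from impatience [6] and from wars of attrition between possibly stubborn types [1,18]. Our model has neither discounting nor a prior over types. The randomized strategies behind Theorem 4 are those of the General Lotto game [5,15]. Our seller borrows from budget pacing [4] and from additive-increase, multiplicative-decrease control [11]. To our knowledge, the exact dependence of the outcome on the ratio of two regret bounds has not been determined before.

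## 3 Problem Formulation

The price set is $\mathcal P=\{0,\Delta,2\Delta,\dots,1\}$, and $K=|\mathcal P|$. In round $t\le T$ the seller chooses $p_t\in\mathcal P$. Simultaneously the buyer chooses an acceptance rule $a_t(\cdot):\mathcal P\to\{0,1\}$. The buyer then observes $p_t$, and the seller observes only $a_t=a_t(p_t)$. A buyer who decides after seeing the price fits this description if he draws his random bits in advance.

The valuations $v_t\in[0,1]$ are i.i.d. from a distribution $\mathcal D$ with mean $\nu$. The buyer observes $v_t$ only if $a_t=1$, and the seller never observes it. Both parties may randomize and adapt to their own observations.

The buyer's utility and the seller's revenue are
$$U_T=\sum_t a_t(\nu-p_t),\qquad \Pi_T=\sum_t a_tp_t .$$
Thus $U_T+\Pi_T\le\nu T$. The two regrets are
$$R^b_T=\sum_t\big[(\nu-p_t)^+-a_t(\nu-p_t)\big],\qquad R^s_T=\max_{p\in\mathcal P}\sum_t p\,a_t(p)-\Pi_T .$$
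The first is the pseudo-regret of [23], and each of its terms is nonnegative. The second is the usual adversarial bandit regret.

- A buyer has *budget $B$* if $\mathbb E R^b_T\le B$ for every $\mathcal D$ and every seller, including adaptive sellers.
- A seller has *budget $S$ with high probability* if $\mathbb P\{R^s_T>S\}\le1/T$ against every buyer.
- A seller has *budget $S$ in expectation* if $\mathbb E R^s_T\le S$ against every buyer.

Asymptotic statements in Sects. 4.1–4.3 concern a fixed $\mathcal D$ with $\nu>0$ and the regime
$$T\to\infty,\quad K\to\infty,\quad \sqrt{KT\log T}=o(S),\quad S=o(T),\quad B/S\to\lambda\in(0,\infty).\tag{1}$$
Budgets are required to hold for all large $T$. Error terms are uniform over opponents.

We use one standard result for these sections. With $k$ arms, gains in $[0,1]$ and an adaptive adversary, EXP3.P [3] has regret at most $5.15\sqrt{kT\log(k/\delta)}$ with probability at least $1-\delta$ [10, Theorem 3.2]. Take $\delta=T^{-3}$, pad each initial segment with zero gains, and apply a union bound. For $k\le K+1$, with probability at least $1-T^{-2}$, the regret on every initial segment is then at most
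$$R_0=5.15\sqrt{(K+1)T\log((K+1)T^3)} .$$
Under (1) we have $R_0=o(S)$.

## 4 Algorithms and Analysis

We give an algorithm for each party, show that the guarantees match, and then turn to general games.

### 4.1 Strategic Buyers

BUYER-HOLD estimates $\nu$ roughly and then refuses to pay more than a fraction $x$ of it. It gives up after $N$ rejections. Let $\bar v_n$ be the mean of the first $n$ observed valuations.

**Algorithm 1: BUYER-HOLD.** Input: $T$, $B$, $x\in(0,1)$, and a type of cap.

1. Buy in the first $n_0=\lceil\sqrt T\rceil$ rounds. Set $\nu^\pm=\bar v_{n_0}\pm\sqrt{(\log T)/n_0}$, $q=x\nu^+$ and $B'=B-6\sqrt{T\log T}$.
2. If $q>\nu^-$, set $N=0$. Otherwise set $N=\lfloor B'/(\nu^+-q)\rfloor$ (*fixed cap*), or draw $N$ uniformly from $\{0,\dots,\lfloor2B'/(\nu^+-q)\rfloor\}$ (*random cap*).
3. Accept exactly the prices $p\le q$, until $N$ offers have been rejected.
4. From then on, accept exactly the prices $p\le\bar v_n+\sqrt{(\log T)/n}$, where $n$ is the number of purchases so far.

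**Proposition 1.** *Assume (1). BUYER-HOLD has budget $B$ with either cap. Moreover:*

*(a) With the fixed cap and $x>1/(1+\lambda)$, it obtains $\mathbb EU_T\ge(1-x)\nu T-o(T)$ against every seller who has budget $S$ with high probability.*

*(b) With the random cap, it obtains $\mathbb EU_T\ge(1-x)\big(1-\frac{1-x}{2\lambda x}\big)\nu T-o(T)$ against every seller who has budget $S$ in expectation.*

*Proof.* The observed valuations are i.i.d. By Hoeffding's inequality, with probability at least $1-2/T$ we have $|\bar v_n-\nu|\le\sqrt{(\log T)/n}$ for all $n\le T$. On this event the regret is bounded as follows.

- Step 1 costs at most $n_0$.
- In Step 3 every accepted price is at most $\nu$, and every rejection costs at most $\nu^+-q$. The expected cost is at most $B'$.
- In Step 4 no price below $\nu$ is rejected, and a purchase that follows $n$ earlier purchases costs at most $2\sqrt{(\log T)/n}$. The total is at most $4\sqrt{T\log T}$.

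Hence $\mathbb ER^b_T\le n_0+B'+4\sqrt{T\log T}+2\le B$ for large $T$.

For the utility, couple the algorithm with a *patient* buyer who always uses $N=\infty$. Let $M$ be the number of his rejections, and let $q'$ be the largest price not exceeding $q$. Against him, the fixed price $q'$ earns $q'T$, while the seller earns at most $n_0+q'(T-n_0-M)$. Therefore
$$q'M\le R^s_T+n_0 .\tag{2}$$

Let $G$ be the event $\nu^-\le\nu\le\nu^+$, which has probability $1-o(1)$. On $G$, both $q$ and $q'$ equal $x\nu+o(1)$, and $\nu^+-q=(1-x)\nu+o(1)$. In particular $q\le\nu^-$ for large $T$.

If also $M<N$, the algorithm never leaves Step 3 and coincides with the patient buyer. Since $N=O(B)$, we then have
$$U_T\ge(\nu-q)(T-n_0-M)-n_0=(1-x)\nu T-o(T).$$
In all cases $U_T\ge-R^b_T$, and $\mathbb ER^b_T=o(T)$. It remains to bound $\mathbb P\{G,\ N\le M\}$.

(a) By (2), on $G$ and outside an event of probability $1/T$, we have $M\le(1+o(1))S/(x\nu)$. Also $N=(\lambda+o(1))S/((1-x)\nu)$. So $M<N$ when $x>1/(1+\lambda)$ and $T$ is large.

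(b) By (2), $\mathbb E[M\mathbb I\{G\}]\le(1+o(1))S/(x\nu)$. Given the first $n_0$ valuations, $N$ is uniform and independent of $M$. Hence
$$\mathbb P\{G,\ N\le M\}\le\mathbb E\Big[\mathbb I\{G\}\frac{(M+1)(\nu^+-q)}{2B'}\Big]\le\frac{1-x}{2\lambda x}+o(1).\qquad\square$$

### 4.2 Strategic Sellers

A seller who does not know $\nu$ or $B$ cannot tell where to make her stand. SELLER-PACE therefore spends her budget at a steady rate.

It adds to EXP3.P one arm $\star$, which posts a *floor* price and is credited with that price even when the buyer rejects it. EXP3.P must then either earn the floor on average or keep offering it. The floor rises additively in every round, and falls multiplicatively whenever $\star$ is rejected.

**Algorithm 2: SELLER-PACE.** Input: $T$ and $S$. Set $S'=S-R_0-\sqrt T$, $\gamma=S'/T$, $\eta=1/\sqrt T$ and $f_1=1$. Run EXP3.P on $\mathcal P\cup\{\star\}$. In round $t$:

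1. Let $\pi_t$ be the largest price not exceeding $f_t$, and draw an arm.
2. If the arm is a price $p$, post $p$, report the gain $p\,a_t$, and set $y_t=0$.
3. If the arm is $\star$, post $\pi_t$, report the gain $\pi_t$, and set $y_t=1-a_t$.
4. Set $f_{t+1}=\min\{1,\ (1-\eta y_t)f_t+\eta\gamma\}$.

**Proposition 2.** *Let $R_0+\sqrt T<S\le T$. Against every buyer and for every $\mathcal D$, with probability at least $1-T^{-2}$, SELLER-PACE satisfies both $R^s_T\le S$ and*
$$\Pi_T\ \ge\ \nu T\,\frac{S'}{S'+R^b_T+1}-S-\sqrt T-\Delta T .\tag{3}$$

*Proof.* Let $Z=\sum_tf_ty_t$. Summing $f_{t+1}\le f_t-\eta f_ty_t+\eta\gamma$ over $t$ gives
$$Z\le S'+1/\eta .\tag{4}$$
The reported gains sum to at most $\Pi_T+Z$, and $Z+R_0\le S$. The guarantee of EXP3.P against the price arms gives $R^s_T\le S$. Its guarantee against $\star$ gives
$$\Pi_T\ge\sum_tf_t-\Delta T-S .\tag{5}$$

We now bound the average floor $\bar f=\frac1T\sum_{t\le T}f_t$ on every sample path. For $z>0$ define
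$$h(z)=\frac{(\nu-z)^+}{z},\qquad H(z)=-\int_z^1h(s)\,ds .$$
The function $h$ is nonincreasing, $H\le0$, and both vanish on $[\nu,\infty)$. Put $f'_t=(1-\eta y_t)f_t>0$. The additive step satisfies
$$H(f_{t+1})-H(f'_t)=\int_{f'_t}^{f'_t+\eta\gamma}h(s)\,ds\ \ge\ \eta\gamma\,h(f_{t+1}).$$
The multiplicative step satisfies
$$H(f_t)-H(f'_t)\le\eta y_tf_t\,h(f'_t)\le\frac{\eta y_t}{1-\eta}\big[(\nu-f_t)^++\eta f_t\big].$$

If $y_t=1$, the buyer has rejected a price of at most $f_t$. Hence $\sum_ty_t(\nu-f_t)^+\le R^b_T$. Subtract the second inequality from the first and sum over $t$. Using $H(f_{T+1})\le0=H(f_1)$, $h(f_1)=0$ and (4), we obtain
$$\gamma\sum_{t=1}^Th(f_t)\le\frac{R^b_T+\eta Z}{1-\eta}\le\frac{R^b_T+\eta S'+1}{1-\eta}.$$
Since $h(z)\ge\nu/z-1$, Jensen's inequality shows that the left side is at least $S'(\nu/\bar f-1)$. Rearranging gives
$$\bar f\ge(1-\eta)\,\frac{\nu S'}{S'+R^b_T+1}.$$
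Together with (5), this proves (3). $\square$

### 4.3 Division of the Surplus

**Theorem 3.** *Assume (1).*

*(a) For every $\varepsilon>0$ there is a buyer with budget $B$, not depending on $\mathcal D$, who obtains*
$$\mathbb EU_T\ge\Big(\frac{\lambda}{1+\lambda}-\varepsilon\Big)\nu T-o(T)$$
*against every seller who has budget $S$ with high probability.*

*(b) SELLER-PACE has budget $S$ with high probability and does not depend on $\mathcal D$ or $B$. Against every buyer with budget $B$ it obtains*
$$\mathbb E\Pi_T\ge\frac{1}{1+\lambda}\,\nu T-o(T).$$

*Since $U_T+\Pi_T\le\nu T$, neither share can be improved.*

*Proof.* Part (a) is Proposition 1(a), with $x$ slightly above $1/(1+\lambda)$. For (b), the right side of (3) is convex and decreasing in $R^b_T$. Take expectations, and use Jensen's inequality and (1). $\square$

The two algorithms are thus approximate best responses to each other within their budgets. By convexity, the buyer gains nothing from gambling with his budget. The seller does gain from gambling when her guarantee permits it.

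**Theorem 4.** *Assume (1) and let $\sigma=\sqrt{1+2\lambda}$.*

*(a) There is a buyer with budget $B$, not depending on $\mathcal D$, who obtains $\mathbb EU_T\ge\frac{\sigma-1}{\sigma+1}\nu T-o(T)$ against every seller who has budget $S$ in expectation.*

*(b) For every $\varepsilon>0$ there is a seller with budget $S$ in expectation, depending on $\nu$ and $\lambda$, who holds every buyer with budget $B$ to $\mathbb EU_T\le\big(\frac{\sigma-1}{\sigma+1}\nu+\varepsilon\big)T+o(T)$.*

*Proof.* For (a), take $x=1/\sigma$ in Proposition 1(b). Then $\frac{1-x}{2\lambda x}=\frac1{\sigma+1}$, and the share is $\frac{\sigma-1}{\sigma}\cdot\frac{\sigma}{\sigma+1}$. Part (b) is proved in Appendix A.2. $\square$

Part (b) rests on the fact that the seller's regret can become negative. If the buyer changes the price he accepts, a suitable seller gets ahead of every fixed price that would leave him a significant surplus. She can use this lead to deny him almost all further utility. In effect, the buyer must name one price before he learns how long she will resist. The same fact shows that he needs to know her budget.

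**Proposition 5.** *Let $(B,S_1)$ and $(B,S_2)$ both satisfy (1), with limits $\lambda_1>\lambda_2$. There is $\kappa>0$ such that, for large $T$, every buyer with budget $B$ has*
$$\mathbb EU_T<\Big(\frac{\lambda_i}{1+\lambda_i}\,\nu-\kappa\Big)T$$
*for some $i\in\{1,2\}$, against some seller who has budget $S_i$ with high probability.*

*Proof.* See Appendix A.3. $\square$

**Remark 6.** If $S\gg T^{2/3}(\log T)^{1/3}$, then (1) allows $\Delta T=o(S)$. Against buyers who use thresholds, the seller's guarantees then hold relative to all prices in $[0,1]$, at an additional cost of $o(S)$.

### 4.4 General Principal–Agent Games

Fix finite action sets $\mathcal I$ for a principal and $\mathcal J$ for an agent. Their payoffs $u(i,j)$ and $u^A(i,j)$ lie in $[0,1]$ and are known to both. Let
$$r(i,j)=\max_{j'}u^A(i,j')-u^A(i,j).$$
In round $t$ the agent chooses a response rule $j_t(\cdot)$. Simultaneously the principal chooses $i_t$, and she observes only $j_t(i_t)$. Write $u_t$ and $r_t$ for the realized values of $u$ and $r$.

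The agent's regret is $\sum_tr_t$. The principal's regret is $\max_i\sum_tu(i,j_t(i))-\sum_tu_t$. In this section both budgets must hold with probability at least $1-1/T$ against every opponent. We assume $\sqrt{T\log T}=o(S)$, $S=o(T)$ and $B/S\to\lambda\in(0,\infty)$. Define
$$w_\lambda(i)=\min_j\Big\{u(i,j)+\frac{r(i,j)}{\lambda}\Big\},\qquad V(\lambda)=\max_iw_\lambda(i).$$

A *best-response outcome* is a pair $(i^*,\beta)$, where $\beta$ is a distribution over best responses to $i^*$. It is *enforceable* if some agent with budget $B$ makes the empirical distribution of play converge to it in probability, against every principal with budget $S$. We always have $u(i^*,\beta)\ge w_\lambda(i^*)$. So the conditions in (a) and (b) below differ only in the treatment of ties.

**Theorem 7.** *(a) A best-response outcome $(i^*,\beta)$ is enforceable if $u(i^*,\beta)>w_\lambda(i)$ for all $i\ne i^*$.*

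*(b) There is a principal with budget $S$ for whom the following holds against every agent with budget $B$, with probability $1-o(1)$. All but $O(B)$ responses are best responses, and every action $i$, played $n_i$ times, satisfies*
$$\sum_{t:\,i_t=i}u_t\ \ge\ (V(\lambda)-o(1))\,n_i-S .$$
*In particular, every enforceable outcome satisfies $u(i^*,\beta)\ge V(\lambda)$.*

*Proof.* (a) Put $u^*=u(i^*,\beta)$ and $g=\min_{i\ne i^*}(u^*-w_\lambda(i))>0$. In each round the agent sets $j_t(i^*)$ to an independent draw from $\beta$. He answers any other $i$ with a minimizer in the definition of $w_\lambda(i)$. Once his regret exceeds $B-1$, he switches to best responses for good. His regret is therefore at most $B$.

Consider the version of this agent who never switches. Let $M$ count the rounds with $i_t\ne i^*$, and let $\rho\le M$ be his regret. In each such round $u^*-u_t\ge g+r_t/\lambda$. By Azuma's inequality, with probability $1-o(1)$, the sum of $u(i^*,j_t(i^*))$ over these rounds is at least $Mu^*-o(S)$. Comparing the principal with the fixed action $i^*$ gives, with probability $1-o(1)$,
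$$gM+\rho/\lambda\le S+o(S).$$
Hence $M=O(S)$ and $\rho\le(1+o(1))\lambda S/(1+\lambda g)<B-1$. The actual agent therefore never switches. By Azuma's inequality again, his responses to $i^*$ have limiting frequency $\beta$.

(b) For $k$ arms there is a bandit algorithm whose swap regret against adaptive opponents is $O(k\sqrt{T\log(k/\delta)})$ with probability at least $1-\delta$ [16]. Swap regret compares the play with all maps $\phi:\mathcal I\to\mathcal I$ applied to the chosen arms. As in Sect. 3, this gives a bound $R_1=O(\sqrt{T\log T})$ on all initial segments, with probability at least $1-T^{-2}$. Set
$$\mu=\frac{S-2R_1}{B+1+R_1}\longrightarrow\frac1\lambda .$$
The principal runs this algorithm on the gains $(u+\mu r)/(1+\mu)$ until $\sum_tr_t>B$. After that she runs a fresh copy on the gains $u$. Since $r\ge0$, her regret with respect to $u$ is at most $\mu(B+1)+(1+\mu)R_1+R_1=S$.

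Against an agent with budget $B$, with probability at least $1-1/T$ she never switches. Then the number of responses with $r_t>0$ is $O(B)$, because the game is finite. Let $i^\circ$ attain $V(1/\mu)$. This action has $u+\mu r\ge V(1/\mu)$ against every response. The map that replaces only $i$ by $i^\circ$ yields
$$n_iV(1/\mu)\le\sum_{t:\,i_t=i}(u_t+\mu r_t)+(1+\mu)R_1\le\sum_{t:\,i_t=i}u_t+S .$$
Finally, $V(1/\mu)\to V(\lambda)$ by continuity. $\square$

**Corollary 8.** *Suppose best responses are unique and the entries of $u$ are distinct. For all but finitely many $\lambda$, the enforceable outcomes are exactly the best-response outcomes with $u\ge V(\lambda)$. The best limiting average payoff that the agent can guarantee is the maximum of $u^A$ over these outcomes. The best that the principal can guarantee is the minimum of $u$ over them.*

*Proof.* A tie means that $u(i^*,j^*)=u(i,j)+r(i,j)/\lambda$ for some $i\ne i^*$ and some $j$. Distinctness forces $r(i,j)>0$, so each such equation has at most one solution $\lambda$. For all other $\lambda$, part (a) enforces each of the stated outcomes. The principal of part (b) confines play to them in all but $O(S)$ rounds, with probability $1-o(1)$. $\square$

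As $\lambda\to0$, $V(\lambda)$ tends to the principal's Stackelberg value over $\mathcal I$, with ties broken against her. As $\lambda\to\infty$, it tends to her maximin value $\max_i\min_ju(i,j)$.

## 5 Examples

The table lists the buyer's share of the surplus according to Theorems 3 and 4. The entries are computed from the formulas and are not simulated.

| $\lambda$ | 1/4 | 1 | 4 | 12 | 40 |
|---|---|---|---|---|---|
| Seller's bound holds with high probability | 0.200 | 0.500 | 0.800 | 0.923 | 0.976 |
| Seller's bound holds in expectation | 0.101 | 0.268 | 0.500 | 0.667 | 0.800 |

The form of the seller's guarantee matters considerably. To keep 80% of the surplus, the buyer needs ten times as large a budget in the second row as in the first.

Theorem 7 applies to the coarse price sets used in the experiments of [23], provided that both parties know $\nu$ and the price set. In this game $w_\lambda(p)=\min\{p,(\nu-p)^+/\lambda\}$. Let $0<p<p'\le\nu$ be consecutive prices. Trade at $p$ is enforceable if $\lambda>(\nu-p')/p$, and it is not enforceable if $\lambda<(\nu-p')/p$.

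Take $\nu=0.55$. In the first price set of [23], the lowest price is $0.20$ and the critical ratio is $\lambda=1.5$. In the second, the lowest price is $0.50$ and the critical ratio is $\lambda=0.04$. Above these ratios, a buyer can obtain the lowest price from every seller who has budget $S$ with high probability.

## 6 Conclusion

A regret bound limits how long an algorithm can refuse to give in, and so it measures bargaining power. In the regime (1), a high-probability bound for the seller leads to the asymmetric Nash bargaining solution. A bound in expectation leads to a different exact share for the buyer. In finite principal–agent games, the ratio of the bounds determines, up to ties, which outcomes can be enforced. Tightening one's own regret guarantee can therefore cost a constant fraction of the surplus.

We have not treated budgets of the same order as the cost of learning, where that cost may enter the formulas. Other open cases are general games with unknown payoffs and markets with several buyers.

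## Appendix

## A Proofs for Sect. 4

### A.1 A Seller Who Exploits Concessions

Fix $\varepsilon<\nu/10$ with $1/\varepsilon$ an integer. Constants in $O(\varepsilon)$ depend only on the limiting budget ratios, while other error terms may also depend on $\varepsilon$ and $\nu$. A *cap rule* assigns to each price $f$ the distribution of a nonnegative integer $X$, with $X=O(S)$ uniformly.

**Lemma 9.** *Assume (1). For each cap rule there is a seller, depending on $\nu$, with the following properties. Every buyer determines random variables $f\in(0,\nu]$ and $Y\ge0$ whose joint law does not depend on the rule. Either $f=\nu$ and $X=Y=0$, or $f\ge2\varepsilon$ and $X$ is drawn from the rule, independently of $Y$ given $f$. Moreover:*

*(i) With probability $1-O(T^{-2})$, $R^s_T\le fX+\varepsilon S+o(S)$.*

*(ii) If the buyer has budget $B$, then $\mathbb E[(\nu-f)Y]\le B$.*

*(iii) If the buyer has budget $B$, then $\mathbb EU_T\le T\,\mathbb E[(\nu-f)\mathbb I\{Y\ge X\}]+O(\varepsilon)T+o(T)$.*

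*Proof.* Call a price *low* if it is at most $\nu-\varepsilon$, and *high* otherwise. The *lead* over a price $p$ in a set of rounds is the revenue in those rounds minus $\sum_tp\,a_t(p)$. Every run of EXP3.P below is a fresh copy. There are $O(1/\varepsilon)$ copies, and we work on the event that all their guarantees hold.

*Subroutines.* PROBE runs EXP3.P on $\mathcal P$, but credits a rejected low price with the gain $\mu=\varepsilon^3$. If the number of such rejections, over all uses of PROBE, reaches $\lceil S/\varepsilon^2\rceil$, the seller *aborts* and runs plain EXP3.P until round $T$. These fictitious gains total at most $\varepsilon S+1$.

FLOOR$(f,X)$ runs EXP3.P on $\mathcal P\cup\{\star\}$, where $\star$ posts $f$ and is always credited with $f$. Once $\star$ has been rejected $X$ times, *the cap is reached*, and plain EXP3.P is used for the rest of the period. The regret in the period is at most $fX+2R_0$. If the period has $\ell$ rounds and the cap is not reached, the revenue is at least $f\ell-fX-R_0$.

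*Schedule.* Divide time into $1/\varepsilon$ blocks of length $n=\varepsilon T$. We ignore rounding, which affects $O(1/\varepsilon)$ rounds. Let $m_j$ be the average revenue in block $j$. Put $c=\varepsilon^5/4$.

1. In block 1, run PROBE.
2. In block 2, if $m_1>\nu-4\varepsilon$, run plain EXP3.P. Otherwise let $f$ be the smallest price that is at least $m_1+2\varepsilon$, draw $X$, and run FLOOR$(f,X)$. If the cap is not reached, go to Stage A after the block.
3. In each block $j\ge3$, run PROBE. If $|m_j-m_1|\ge\varepsilon$, go to Stage A after the block.
4. *Stage A.* In each round toss a coin that shows heads with probability $\varepsilon$. On heads, use a copy of EXP3.P on $\mathcal P$. On tails, use a copy on the high prices. Let $F$ and $E$ be their respective revenues so far. Go to Stage B when $D=F/\varepsilon-E/(1-\varepsilon)\ge cT/2$.
5. *Stage B.* Run FLOOR$(f^*,X^*)$ until round $T$, where $f^*$ is the largest low price and $X^*=\lfloor\varepsilon cT/8\rfloor$.

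If FLOOR is not run in block 2, set $f=\nu$ and $X=Y=0$. Otherwise let $Y$ be the number of rejections of $\star$ that would occur in block 2 with $X=\infty$ and the same random bits. The cap in block 2 is reached exactly when $Y\ge X$. The buyer's budget also applies against the seller who uses $X=\infty$, and this proves (ii).

*Proof of (i).* Over any collection of periods before Stage A, including an abort, the lead over every price is at least $-fX-\varepsilon S-o(S)$. This proves (i) if Stage A never starts.

We claim that when Stage A starts, the total lead over every low price is at least $cT$. Consider a completed PROBE block with average revenue $m$, and a low price $p$ with $|p-m|\ge\varepsilon/2$. Let $J$ count the rounds of the block with $a_t(p)=0$. The lead over $p$ in the block is $\zeta=(m-p)n+pJ$.

- If $p\le m-\varepsilon/2$, then $\zeta\ge\varepsilon n/2$.
- If $p\ge m+\varepsilon/2$, then $J\ge\zeta+\varepsilon n/2$. The guarantee of EXP3.P for the modified gains gives $\zeta\ge\mu J-O(S)$. Hence $(1-\mu)\zeta\ge\mu\varepsilon n/2-O(S)$.

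In both cases $\zeta\ge\varepsilon^5T/2-O(S)$ for large $T$.

If block $j\ge3$ triggered Stage A, every low price is at distance at least $\varepsilon/2$ from $m_1$ or from $m_j$. If block 2 triggered it, the revenue in that block was at least $(m_1+2\varepsilon)n-O(S)$. This gives a lead of at least $\varepsilon n$ over every $p\le m_1+\varepsilon/2$, and block 1 covers the remaining low prices. The other blocks reduce the lead by $O(S)$ in total. The claim follows.

In Stage A, let $G_p$ be the sum of $p\,a_t(p)$ over the stage so far. By Azuma's inequality and a union bound, with probability at least $1-T^{-2}$, the part of $G_p$ from heads rounds stays within $R_0$ of $\varepsilon G_p$, for all $p$ and at all times. Therefore
$$F\ge\varepsilon G_p-2R_0\ \text{ for all }p,\qquad E\ge(1-\varepsilon)G_p-2R_0\ \text{ for high }p .$$
For high $p$, these inequalities give
$$F+E-G_p\ge\max\{0,\varepsilon D\}-4R_0 .$$
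For low $p$, the first inequality and $D\le cT/2+1/\varepsilon$ give
$$F+E-G_p\ge-(1-\varepsilon)D-2R_0/\varepsilon\ge-cT/2-o(T).$$
So (i) holds if play ends during Stage A. If Stage B starts, the total lead over every price is at least $\varepsilon cT/4$. Stage B reduces it by at most $X^*+2R_0$, so the final regret is negative. This proves (i).

*Proof of (iii).* Rejecting a low price costs the buyer at least $\varepsilon$. By Markov's inequality, an abort has probability at most $\varepsilon B/S=O(\varepsilon)$. Likewise, the cap in Stage B is reached with probability $O(B/T)=o(1)$. These events and the failure events above contribute $O(\varepsilon)T+o(T)$ to $\mathbb EU_T$.

Outside these events, we use that the utility in a round is at most $\nu$ minus the revenue.

- Blocks 1 and 2, and a block that triggers Stage A, contribute at most $3\varepsilon T$.
- In Stage A, tails rounds contribute at most $\varepsilon T$. Heads rounds contribute at most $\varepsilon T$ in expectation.
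- Stage B contributes at most $(\nu-f^*)T+X^*+R_0\le(2\varepsilon+\Delta)T+R_0$.
- Any other block is played only if $Y\ge X$. It contributes at most $(\nu-m_1+\varepsilon)n\le(\nu-f+5\varepsilon)n$.

Summing these bounds proves (iii). $\square$

### A.2 Proof of Theorem 4(b)

Put $\hat S=(1-2\varepsilon)S$ and
$$c_0=\frac{4}{\sigma(\sigma+1)^2},\qquad\theta=\frac{c_0\nu}{2\hat S},\qquad\alpha(f)=\Big(1-\sqrt{c_0\nu/f}\Big)^+ .$$
Given $f$, let $\tilde X$ have an atom of mass $\alpha(f)$ at $0$ and density $\theta$ on $(0,(1-\alpha(f))/\theta]$. Apply Lemma 9 with $X=\lfloor\tilde X\rfloor$. We have
$$\mathbb E[\tilde X\mid f]=\frac{(1-\alpha(f))^2}{2\theta}\le\frac{\hat S}{f}.$$
By (i), the seller has budget $S$ in expectation for large $T$.

When $f<\nu$ we have $\mathbb P\{X\le Y\mid f,Y\}\le\alpha(f)+\theta(Y+1)$. By (ii) and (iii),
$$\frac{\mathbb EU_T}{T}\le\max_{0<f\le\nu}(\nu-f)\alpha(f)+\theta(B+1)+O(\varepsilon)+o(1).$$

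The function
$$\varphi(z)=(1-z)\big(1-\sqrt{c_0/z}\big)=1-z-\sqrt{c_0}\,z^{-1/2}+\sqrt{c_0}\,z^{1/2}$$
is concave on $(0,1]$. At $z=1/\sigma$ we have $\sqrt{c_0/z}=2/(\sigma+1)$, so
$$\varphi'(1/\sigma)=-\frac{\sigma-1}{\sigma+1}+\frac{\sigma-1}{\sigma+1}=0 .$$
The maximum in the bound is therefore
$$\nu\varphi(1/\sigma)=\nu\,\frac{(\sigma-1)^2}{\sigma(\sigma+1)} .$$
Since $\lambda=(\sigma^2-1)/2$, we also have
$$\theta(B+1)=\nu\,\frac{\sigma-1}{\sigma(\sigma+1)}+O(\varepsilon)+o(1).$$
The two main terms sum to $\nu(\sigma-1)/(\sigma+1)$. Taking $\varepsilon$ small enough completes the proof. $\square$

### A.3 Proof of Proposition 5

Apply Lemma 9 with $S=S_1$ and the two deterministic rules $X_i=\lfloor(1-2\varepsilon)S_i/f\rfloor$, for $i=1,2$. We have $S_1\le S_2$ for large $T$. By (i), seller $i$ has budget $S_i$ with high probability.

Fix a buyer with budget $B$. The law of $(f,Y)$ is the same for both sellers. On this common probability space define
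$$W_i=(\nu-f)\,\mathbb I\{Y\ge X_i\}.$$
Let $\psi(w)=w/(\nu-w)$ and $\bar w_i=\nu\lambda_i/(1+\lambda_i)$, so that $\psi(\bar w_i)=\lambda_i$. By the choice of $X_i$,
$$(1-2\varepsilon)S_i\,\psi(W_i)\le(\nu-f)(Y+1).$$
By (ii), it follows that $\mathbb E\psi(W_i)\le\lambda_i+O(\varepsilon)+o(1)$.

Suppose the buyer obtains at least $(\bar w_i-\varepsilon)T$ against seller $i$, for both $i$. By (iii), $\mathbb EW_i\ge\bar w_i-O(\varepsilon)-o(1)$. Since $\psi''\ge2$ on $[0,\nu)$,
$$\psi(W_i)\ge\lambda_i+\psi'(\bar w_i)(W_i-\bar w_i)+(W_i-\bar w_i)^2 .$$
Taking expectations gives $\mathbb E(W_i-\bar w_i)^2\le C\varepsilon+o(1)$, where $C$ depends only on $\nu$, $\lambda_1$ and $\lambda_2$.

Let $d=\min\{\bar w_2,(\bar w_1-\bar w_2)/2\}$. For small $\varepsilon$ and large $T$, Markov's inequality shows that, with positive probability, $|W_i-\bar w_i|<d$ for both $i$. On that event $W_1$ and $W_2$ are both positive, so both equal $\nu-f$. This contradicts $\bar w_1-\bar w_2\ge2d$. The proposition follows with $\kappa=\varepsilon$. $\square$
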